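# LOCAL INVEXITY KERNELS FOR MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Duality theorems for variational problems assume invexity with respect to a kernel whose value at time $t$ is computed from the two curves near $t$. We ask when such a local kernel exists. For a real analytic Tonelli family of $q\le3$ Lagrangians, a common smooth local kernel exists on every compact time interval if and only if every extremal of every convex combination is a minimizer. This fails for $q\ge4$, and it fails for $q=2$ with $C^\infty$ data. For $q=1$ there is an explicit first order kernel, while for $q$ Lagrangians a smooth kernel may need derivatives of order $q-1$. The results are applied to multiobjective fractional variational problems without inequality constraints.

## 1. Introduction

Invex functions were introduced by Hanson [9]. A differentiable function on $R^n$ is invex exactly when its stationary points are global minima ([4], [5]). Finitely many functions have a common kernel exactly when all their nonnegative combinations have this property [10]. Explicit kernels in finite dimensions are studied in [12]. Arana-Jiménez et al. ([2], [3]) gave analogous characterizations for variational problems, with a kernel selected separately for each pair of curves.

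The duality theorems for multiobjective fractional variational problems in [1], following [11], use a kernel $\eta(t,x,u)$ evaluated along the curves. Such a kernel is *local*: it cannot see the curves at other times. The characterizations above do not provide one. This raises the question whether locality is a real restriction, once the kernel may also depend on derivatives.

In this paper, we answer the question for Tonelli Lagrangians. Locality is no restriction for one smooth Lagrangian (Theorem 1) or for up to three analytic ones (Theorem 2). It is a restriction for four analytic Lagrangians (Theorem 3) and for two smooth ones (Theorem 4). Higher derivatives cannot be avoided (Theorem 5). Theorem 6 gives the resulting threshold for fractional problems. Pointwise inequality constraints are not treated.

The tools are classical. We use Weierstrass field theory [7], the averaging of subsolutions familiar from weak KAM theory [6], and Mittag-Leffler summation. We also solve an underdetermined linear problem by a differential operator, an idea found in [8, §2.3.8].

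## 2. Notations and Preliminaries

Let $\Omega$ be an open interval and let $I=[a,b]\subset\Omega$. A *curve* is an element of $C^\infty(I,R^n)$, and $D=d/dt$. Let $f,g:\Omega\times R^n\times R^n\to R^p$ with $f^i\ge0$ and $g^i>0$. Without inequality constraints, the primal and dual problems of [1] are:

**(FVP)** Minimize $\left(\int_a^b f^1dt\big/\int_a^b g^1dt,\ \dots,\ \int_a^b f^pdt\big/\int_a^b g^pdt\right)$ subject to $x(a)=\alpha$, $x(b)=\beta$.

**(FVD)** Maximize $v$ subject to $u(a)=\alpha$, $u(b)=\beta$, $\tau>0$ and
$$\tau^T(f_x-vg_x)=D[\tau^T(f_{\dot x}-vg_{\dot x})],\qquad \int_a^b\tau^T(f-vg)\,dt\ge0 .$$

Here $f-vg=(f^i-v_ig^i)_i$. When $v$ ranges over a box, the integrands $\tau^T(f-vg)$ are nonnegative combinations of finitely many Lagrangians. We therefore consider $C^\infty$ functions $L_1,\dots,L_q$ on $\Omega\times R^n\times R^n$ and put
$$F_i(x)=\int_a^bL_i(t,x,\dot x)\,dt,\qquad E_i(u)=L_{i,x}(t,u,\dot u)-DL_{i,\dot x}(t,u,\dot u),$$
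$$\delta F_i(u;h)=\int_a^b\big[h\cdot L_{i,x}(t,u,\dot u)+Dh\cdot L_{i,\dot x}(t,u,\dot u)\big]dt .$$
Let $\Delta$ be the unit simplex of $R^q$. A subscript $\tau$ denotes a linear combination, as in $L_\tau=\sum\tau_iL_i$. An *extremal* of $L_\tau$ is a solution of $E_\tau(u)=0$.

**Definition 1.** The family $(L_i)$ is *Tonelli* if

I. each $L_{i,\dot x\dot x}$ is positive definite,

II. for every $I$ and $C>0$, each $L_i-C|\dot x|$ is bounded below on $I\times R^{2n}$, and

III. for $\tau\in\Delta$, every extremal of $L_\tau$ extends to $\Omega$.

It has the *minimum property* (M) if, for every $\tau\in\Delta$ and every $I$, each extremal of $L_\tau$ minimizes $F_\tau$ among curves with the same end values.

Let $J=I\times(R^n)^{\mathbb N}$ be the space of jets $P=(t,u,\dot u,\ddot u,\dots)$, with the product topology. A function on $J$, or on a similar product, is *smooth* if near each point it is a $C^\infty$ function of finitely many coordinates [13]. The operator $D$ acts on such functions as the total derivative. Every open cover has a smooth locally finite partition of unity. Indeed, choose countably many subordinate bump functions $b_k$ such that the interiors of the sets $\{b_k=1\}$ cover, and take $b_k\prod_{l<k}(1-b_l)$.

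**Definition 2.** A *kernel* on $I$ assigns to each pair of curves a piecewise smooth function $\eta[x,u]:I\to R^n$. We require that $\eta[u,u]=0$, and that $\eta[x,u]$ vanish at $a$ and $b$ when $x$ and $u$ have the same end values. The kernel is *local* if $\eta[x,u](t)$ depends only on $t$ and the germs of $x,u$ at $t$. It is a *smooth local kernel* if this value is a smooth function of $t$ and the two jets.

**Definition 3.** $F$ is *invex* at $u$ with respect to $\eta$ if
$$F(x)-F(u)\ge\delta F(u;\eta[x,u])$$
for all $x$ with the end values of $u$. It is *strictly invex* at $u$ if the inequality is strict for $x\ne u$. It is *pseudo-invex* at $u$ if, for these $x$, $\delta F(u;\eta[x,u])\ge0$ implies $F(x)\ge F(u)$. When $u$ is not mentioned, the property is required at every curve.

For a curve $u$ put
$$N(u)=\{\lambda\in R^q:E_\lambda(u)\equiv0\},\qquad T(u)=N(u)\cap R^q_+ .$$
A cone is *simplicial* if it is generated by a linearly independent set, possibly empty. If $q\le3$, then $T(u)$ is always simplicial, since it is the whole orthant or a pointed closed cone of dimension at most two.

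**Remark 1.** I. If all $F_\tau$ are pseudo-invex on every $I$, then (M) holds, because $\delta F_\tau(u;\eta)=0$ at an extremal. Conversely, (M) gives a common kernel for every $q$ if locality is not required. The vectors $(\delta F_i(u;h))_i$ with $h(a)=h(b)=0$ fill $N(u)^\perp$, and (M) puts $(F_i(x)-F_i(u))_i$ in the dual cone of $T(u)$, which is $N(u)^\perp+R^q_+$. This is the argument of [10].

II. For a local kernel, pseudo-invexity on the curves with one fixed pair of end values already gives (M) on $(a,b)$. Take $u$ equal to a given extremal near $[s,t]\subset(a,b)$, and let $x-u$ be supported in $[s,t]$. Then $\eta[x,u]$ vanishes outside $[s,t]$, so $\delta F_\tau(u;\eta)=0$ and $F_\tau(x)\ge F_\tau(u)$.

We call a smooth function on $R^{2n}$ *definite* if it vanishes at $0$, is positive elsewhere, and has a positive definite Hessian at $0$.

**Lemma 1.** *Let $L$ be a Tonelli Lagrangian with (M). No extremal has conjugate points. For $s<t$ in $\Omega$, the points $(s,Y)$ and $(t,x)$ are joined by a unique extremal, whose action $A(s,Y;t,x)$ is smooth.*

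*Fix $(s,Y)$. Let $W(t,x)=A(s,Y;t,x)$ for $t>s$ and $W(t,x)=-A(t,x;s,Y)$ for $t<s$. Let $w(t,x)$ be the velocity at time $t$ of the joining extremal. Then*
$$L(t,x,\dot x)-W_t-W_x\cdot\dot x=\mathcal E:=L(t,x,\dot x)-L(t,x,w)-L_{\dot x}(t,x,w)\cdot(\dot x-w).\tag{1}$$

*Proof.* Every extremal arc extends to a longer minimizing arc, so Jacobi's necessary condition excludes conjugate points. Hence the map from the initial velocity at $(s,Y)$ to the position at time $t$ is a local diffeomorphism.

This map is proper. If the final positions are bounded, comparison with straight segments bounds the actions. By II, the position and velocity are then bounded at some time, and by III the initial velocity is bounded. A proper local diffeomorphism of $R^n$ is a diffeomorphism.

The first variation formula gives $W_x=L_{\dot x}(t,x,w)$ and $W_t=L(t,x,w)-W_x\cdot w$, which is (1). □

By strict convexity, $\mathcal E\ge0$, with equality only for $\dot x=w$.

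**Lemma 2.** *In Lemma 1, suppose that $L\ge1$ on $I\times R^{2n}$, and let $\gamma$ be an extremal. There is a smooth $W$ on $I\times R^n$, constant for large $|x|$, such that $L-W_t-W_x\cdot\dot x$ is a definite function of $(x-\gamma(t),\dot x-\dot\gamma(t))$ for each $t\in I$.*

*Proof.* Take $a'<a$ and $b'>b$ in $\Omega$. Let $W^\pm,w^\pm,\mathcal E^\pm$ be given by Lemma 1, with base point $(a',\gamma(a'))$ for the minus sign and $(b',\gamma(b'))$ for the plus sign.

By uniqueness of extremals, $w^-=w^+$ only at $x=\gamma(t)$. There $w^-_x-w^+_x$ is nonsingular, since a null vector would give a Jacobi field vanishing at $a'$ and $b'$. By II, $W^-\to+\infty$ and $W^+\to-\infty$ as $|x|\to\infty$, uniformly on $I$.

Choose a smooth function $k$ such that $0\le k'\le1$, $k'$ has compact support, and $k'=1$ near the values of $W^\pm$ on $\gamma$. Put $W=\frac12\big(k(W^-)+k(W^+)\big)$ and $k^\pm=\frac12k'(W^\pm)$. Then
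$$L-W_t-W_x\cdot\dot x=k^-\mathcal E^-+k^+\mathcal E^++(1-k^--k^+)L .$$
This is nonnegative and vanishes only if $\dot x=w^-=w^+$, that is, on $\gamma$. Its Hessian there is positive definite because $w^-_x-w^+_x$ is nonsingular. □

**Lemma 3.** *Let $N\subset R^q$ be a subspace such that $T=N\cap R^q_+$ is simplicial. Let $\mathcal C$ be a nonempty open convex cone in a finite dimensional space $\mathcal V$. Suppose that $z_1,\dots,z_q\in\mathcal V$ satisfy $z_\tau\in\mathcal C$ for all $\tau\in T\setminus\{0\}$. Then there is $(n_i)\in N^\perp\otimes\mathcal V$ with $z_i-n_i\in\mathcal C$ for all $i$.*

*Proof.* Suppose not. Separation gives linear forms $\ell_i$, nonnegative on $\mathcal C$ and not all zero, such that $\sum\ell_i(z_i)\le0$ and $(\ell_i(z))_i\in N$ for all $z\in\mathcal V$.

The map $z\mapsto(\ell_i(z))_i$ sends $\mathcal C$ into $T$, and hence $\mathcal V$ into the span of $T$. Let $\tau^k$ be independent generators of $T$. Then $\ell_i=\sum_k\tau^k_im_k$, where the forms $m_k$ are nonnegative on $\mathcal C$ and not all zero. A nonzero $m_k$ is positive on the open set $\mathcal C$. Hence $\sum\ell_i(z_i)=\sum m_k(z_{\tau^k})>0$, a contradiction. □

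Now let $(L_i)$ be a real analytic Tonelli family. Let $\Gamma$ be the set of extremals on $I$ of all the $L_\tau$, $\tau\in\Delta$, with the $H^2(I)$ norm $\|\cdot\|$. Let $Z\subset J$ be the set of their jets.

Consider the curves $\gamma\in\Gamma$ for which $(\gamma,\dot\gamma)$ meets a given compact set. By III and analytic dependence on initial data and parameters, they form a compact subset of $C^\infty(I,R^n)$. They also extend holomorphically, with a common bound, to a common complex neighborhood of $I$. It follows that closed bounded subsets of $\Gamma$ are compact, that convergence in $\Gamma$ is $C^\infty$ convergence, and that $Z$ is closed.

The next lemma shows that a local function can recognize an entire extremal.

**Lemma 4.** *For $\gamma_0\in\Gamma$ and $r,\varepsilon>0$ there is a smooth $\chi:J\to[0,1]$ with the following properties for all $\gamma\in\Gamma$:*

I. *$\chi=1$ near the jets of $\gamma$ if $\|\gamma-\gamma_0\|\le r$;*

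II. *$\chi=0$ along $\gamma$ if $\|\gamma-\gamma_0\|\ge2r$;*

III. *$|D\chi|\le\varepsilon$ along $\gamma$.*

*Proof.* Choose a compactly supported bump function $b_0(u,\dot u)$ equal to $1$ near all points $(\gamma(t),\dot\gamma(t))$ with $\|\gamma-\gamma_0\|\le2r$. Let $\Gamma_0$ consist of the curves in $\Gamma$ that meet its support. Choose a convex complex neighborhood $U$ of $I$, and a contour around $\overline U$, within their common domain of holomorphy.

By Runge's theorem there are polynomials $p_m(w)=\sum_jc_{mj}w^j$ converging to $1/(1-w)$ locally uniformly off $[1,\infty)$. For $s,t\in\overline U$ and $z$ on the contour, convexity gives $(s-t)/(z-t)\notin[1,\infty)$. Therefore
$$\sum_jc_{mj}\gamma^{(j)}(t)\frac{(s-t)^j}{j!}=\frac1{2\pi i}\oint p_m\Big(\frac{s-t}{z-t}\Big)\frac{\gamma(z)\,dz}{z-t}\longrightarrow\gamma(s)$$
uniformly for $s,t\in U$ and $\gamma\in\Gamma_0$. All derivatives in $(s,t)$ converge uniformly on $I\times I$ as well.

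For a jet $P$ let $\Pi_m(P)$ be the polynomial curve $s\mapsto\sum_j c_{mj}u^{(j)}(s-t)^j/j!$. The function $G_m(P)=\|\Pi_m(P)-\gamma_0\|^2$ is smooth. Along $\gamma\in\Gamma_0$ we have $G_m\to\|\gamma-\gamma_0\|^2$ and $DG_m\to0$, uniformly.

Take a smooth $b_1:R\to[0,1]$ equal to $1$ below $2r^2$ and to $0$ above $3r^2$. Then $\chi=b_0\,b_1(G_m)$ works for large $m$. □

## 3. Existence Theorems

In this section, we construct local kernels from the minimum property.

**Theorem 1 (One Functional).** *Let $L$ be a $C^\infty$ Tonelli Lagrangian with (M). On every $I$, the functional $F$ is invex with respect to a smooth kernel $\eta(t,x,u,\dot u)$.*

*Explicitly, fix $a'<a$ in $\Omega$. Let $Y(t,u,\zeta)$ be the position at time $a'$ of the extremal that has position $u$ and momentum $\zeta=L_{\dot x}(t,u,\dot u)$ at time $t$. Then one may take*
$$\eta=Y_\zeta^T\big[A_Y(a',Y;t,x)-A_Y(a',Y;t,u)\big].$$

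*Proof.* The function $Y$ is constant along extremals. Hence, along any curve $u$,
$$DY=Y_\zeta(D\zeta-L_x)=-Y_\zeta E(u).$$
Put $S=A(a',Y;t,x)-A(a',Y;t,u)$ and apply (1) to both terms. The excess vanishes for the second term, because the extremal from $(a',Y)$ to $(t,u)$ arrives with velocity $\dot u$. Thus
$$L(t,x,\dot x)-L(t,u,\dot u)=\mathcal E+DS+\eta\cdot E(u).$$
Both $S$ and $\eta$ vanish where $x=u$. For curves with the same end values, integration gives
$$F(x)-F(u)=\delta F(u;\eta)+\int_a^b\mathcal E\,dt\ge\delta F(u;\eta).\qquad\square$$

For $L=\frac12|\dot x|^2$ the formula gives $\eta=x-u$.

**Theorem 2 (Up to Three Functionals).** *Let $L_1,\dots,L_q$ be a real analytic Tonelli family. Assume that $q\le3$ or, more generally, that $T(\gamma)$ is simplicial for every extremal $\gamma$ of every $L_\tau$, $\tau\in\Delta$. Then the following are equivalent.*

I. *The family has the minimum property.*

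II. *On every $I$ there is one local kernel for which all $F_\tau$, $\tau\in\Delta$, are pseudo-invex.*

III. *On every $I$ there is one smooth local kernel for which $F_1,\dots,F_q$ are strictly invex.*

*Proof.* Clearly III implies II, and II implies I by Remark 1. Assume (M) and fix the interval $I$. After adding constants, $L_i\ge1$ on $I\times R^{2n}$.

Write $y=x-u$ and
$$\omega=\min(1,|y|^2)+\min(|\dot y|,|\dot y|^2).$$
Fix a smooth compactly supported $\theta:R^n\to R^n$ with $\theta(y)=y$ near $0$. For smooth functions $S_i(P,y)$ that vanish together with $S_{i,y}$ at $y=0$, define
$$R_i[S]=L_i(t,x,\dot x)-L_i(t,u,\dot u)-L_{i,x}(t,u,\dot u)\cdot\theta(y)-L_{i,\dot x}(t,u,\dot u)\cdot D\theta(y)-DS_i .$$
This is a smooth function of $(P,y,\dot y)$. For every $P$ it vanishes with its gradient at $(y,\dot y)=0$. For curves with the same end values,
$$F_i(x)-F_i(u)-\delta F_i(u;\theta(y))=\int_a^bR_i[S]\,dt.\tag{2}$$

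*Step 1: a choice of $S$ near one extremal.* Let $\gamma_0\in\Gamma$, and let $\tau^k\in\Delta$ be independent generators of $T(\gamma_0)$. Let $W^k$ be given by Lemma 2 for $L_{\tau^k}$ and $\gamma_0$. By independence we can choose $S_i(t,y)$, as linear combinations of the right sides below, so that
$$S_{\tau^k}(t,y)=W^k(t,\gamma_0+y)-W^k(t,\gamma_0)-L_{\tau^k,\dot x}(t,\gamma_0,\dot\gamma_0)\cdot\theta(y).$$
Definiteness in Lemma 2 gives $W^k_x=L_{\tau^k,\dot x}$ and $DW^k=L_{\tau^k}$ along $\gamma_0$. So $S_i$ and $S_{i,y}$ vanish at $y=0$. Also, $S_i$ is independent of $y$ for large $|y|$.

At $u=\gamma_0$, the Euler equation gives
$$R_{\tau^k}[S]=L_{\tau^k}(t,x,\dot x)-DW^k(t,x).$$
Hence $R_\tau[S]$ is definite along $\gamma_0$ for all $\tau\in T(\gamma_0)\cap\Delta$.

We claim that there are $r\in(0,1]$ and $c,C>0$ such that $|S_i|\le C\omega$ and
$$R_\tau[S]\ge c\,\omega\ \text{ along }\gamma,\qquad\text{whenever }\gamma\in\Gamma,\ \|\gamma-\gamma_0\|<2r,\ \tau\in T(\gamma)\cap\Delta.\tag{3}$$
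The bound on $S_i$ is clear. By compactness, the weights $\tau$ in (3) are close to $T(\gamma_0)\cap\Delta$ when $r$ is small. We check three regions.

- For large $|\dot y|$, condition II of Definition 1 gives $R_\tau\ge|\dot y|$, uniformly in $y$.
- For large $|y|$ we have $R_\tau=L_\tau(t,x,\dot x)-L_\tau(t,\gamma,\dot\gamma)-S_{\tau,t}$. The last two terms do not depend on $(y,\dot y)$. They cancel when $\gamma=\gamma_0$ and $\tau\in T(\gamma_0)$. Thus $R_\tau\ge\frac12$ for small $r$.
- On the remaining compact set, definiteness persists by continuity, since the value and gradient at $0$ always vanish.

This proves (3).

*Step 2: gluing.* Cover each compact shell $\{m\le\|\gamma\|\le m+1\}$ of $\Gamma$ by finitely many balls of radius $r$ from Step 1, centered in the shell. This gives data $\gamma_k,r_k,c_k,C_k,S^k$ for $k\ge1$. Let $U_k$ be the open ball of radius $2r_k$ about $\gamma_k$. Each set $A_l=\{k:U_k\cap U_l\neq\emptyset\}$ is finite. Choose $\varepsilon_l>0$ with
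$$\varepsilon_l\sum_{k\in A_l}C_k\le2^{-l-1}\min_{k\in A_l}c_k .$$
Let $\chi_l$ be given by Lemma 4 for $\gamma_l,r_l,\varepsilon_l$, and put $\psi_k=\chi_k\prod_{l<k}(1-\chi_l)$. These functions form a locally finite partition of unity on an open set $O\supset Z$. Define $S=\sum\psi_kS^k$ on $O$. Extend it to $J$ by multiplying by a smooth function that equals $1$ near $Z$ and is supported in $O$. Near $Z$,
$$R_i[S]=\sum_k\psi_kR_i[S^k]-\sum_k(D\psi_k)S^k_i .$$

Let $\gamma\in\Gamma$ and $A=\{k:\gamma\in U_k\}$. Only the indices $k\in A$ contribute along $\gamma$, and there $|D\psi_k|\le\sum_{l\in A}\varepsilon_l$. Since $A\subset A_l$ for $l\in A$, we obtain
$$R_\tau[S]\ge\tfrac12\Big(\min_{k\in A}c_k\Big)\omega\ \text{ along }\gamma,\qquad\tau\in T(\gamma)\cap\Delta.\tag{4}$$

*Step 3: the end points.* We modify $S$ so that every $R_i$ is definite when $t=a$ or $t=b$. Let $\varphi(y)$ be smooth, equal to $|y|^2$ near $0$, positive elsewhere, and constant for large $|y|$.

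For large $\Lambda$ the function $R_i+\Lambda\varphi$ is definite, locally uniformly in $P$. Indeed, the $\dot y\dot y$ block of the Hessian of $R_i$ at $0$ is $L_{i,\dot x\dot x}>0$, which settles a small ball about $0$. Outside this ball $R_i$ is positive for $y=0$ by strict convexity, and for large $|\dot y|$ by Definition 1. It is therefore positive there for all small $|y|$. For the other values of $y$, $R_i$ is bounded below and $\varphi$ is bounded away from zero.

Take a smooth partition of unity $(b_k)_{k\ge1}$ in the variables $(u,\dot u,\dots)$. Arrange that on the support of $b_k$ the pair $(u,\dot u)$ is bounded, and one constant $\Lambda_k$ works for all $i$ at both end points. For any $\varepsilon_k'>0$ there is a smooth $\kappa_k(t)$ with
$$\kappa_k(a)=\kappa_k(b)=0,\quad\kappa_k'(a)=\kappa_k'(b)=\Lambda_k,\quad|\kappa_k|\le\varepsilon_k',\quad\kappa_k'\ge-\varepsilon_k' .$$
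Replace $S_i$ by $S_i-\sum b_k\kappa_k\varphi$. At $t=a,b$ the new $R_i$ is $\sum b_k(R_i+\Lambda_k\varphi)$, which is definite.

The part of $Z$ over the support of $b_k$ is compact. On it the constant in (4) has a positive lower bound, and $D(b_k\kappa_k\varphi)\ge-C_k'\varepsilon_k'\omega$ with $C_k'$ independent of $\varepsilon_k'$. Choose $\varepsilon'_k$ so small that this term is at least $-2^{-k-1}R_\tau$ for the weights in (4). The new $R_\tau$ is then still definite along each $\gamma\in\Gamma$ for $\tau\in T(\gamma)\cap\Delta$.

*Step 4: the kernel.* For $P\in J$ put
$$N(P)=\{\lambda\in R^q:D^jE_\lambda(P)=0\text{ for all }j\ge0\}.$$
Suppose that $\tau\in N(P)\cap\Delta$. Since $L_{\tau,\dot x\dot x}$ is invertible, these equations determine all derivatives from $(t,u,\dot u)$. So $P$ is the jet of an extremal $\gamma$ of $L_\tau$, and analyticity gives $N(P)=N(\gamma)$. Thus, for every $P$, the cone $N(P)\cap R^q_+$ is simplicial, and $R_\tau(P,\cdot)$ is definite for all its nonzero elements $\tau$. Moreover, $N(P)^\perp$ consists of the vectors $\big(\sum_j\xi_j\cdot D^jE_i(P)\big)_i$ with finitely many nonzero $\xi_j\in R^n$.

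We seek smooth functions $\xi_j(P,y,\dot y)$ such that
$$R_i>\sum_j\xi_j\cdot D^jE_i\qquad\text{for all }i\text{ and all }(y,\dot y)\ne0.\tag{5}$$
They exist near each point of $J\times R^{2n}$, as follows.

- If $t=a$ or $t=b$, take $\xi_j=0$, by Step 3.
- If $a<t<b$ and $(y,\dot y)\ne0$, apply Lemma 3 to the values of the $R_i$, with $\mathcal V=R$ and $\mathcal C=(0,\infty)$. This gives constant $\xi_j$. Use a neighborhood that avoids $t=a,b$ and $(y,\dot y)=0$.
- If $a<t<b$ and $(y,\dot y)=0$, apply Lemma 3 to the quadratic parts of the $R_i$, with $\mathcal C$ the cone of positive definite forms on $R^{2n}$. This gives $\xi_j$ quadratic in $(y,\dot y)$. Use a neighborhood that avoids $t=a,b$.

Condition (5) is convex in $(\xi_j)$, so a partition of unity gives a global solution. Locally only finitely many $\xi_j$ are nonzero. All of them vanish at $(y,\dot y)=0$ and near $t=a,b$. Therefore
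$$\eta=\theta(x-u)+\sum_j(-D)^j\xi_j$$
is a smooth local kernel. Let $x\ne u$ have the same end values. By (2), (5) and integration by parts,
$$F_i(x)-F_i(u)>\delta F_i(u;\theta(y))+\int_a^bE_i(u)\cdot\sum_j(-D)^j\xi_j\,dt=\delta F_i(u;\eta).\qquad\square$$

**Remark 2.** For arbitrary $q$, the simplicial assumption holds if the functions $E_i(\gamma)$ span a space of dimension at least $q-2$ along each extremal. This is a weak form of the linear independence assumed for converse duality in [1]. The kernel of Theorem 2 has finite order near each pair of curves, but no uniform bound on its order is claimed.

## 4. Nonexistence Theorems

In this section, we show that the restrictions in Theorem 2 are needed, and then return to (FVP). Let $n=1$ and $\Omega=(-2,2)$, so that $\sup h^2\le\int\dot h^2$ for $h\in H^1_0(\Omega)$. All our examples have the form
$$L=\tfrac12\dot x^2+\tfrac M2x^2+cx^4-m(t)\log\cosh x+Ke(t)x.\tag{6}$$
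Here $M,K>0$ and $0\le c\le1$, the functions $m,e$ are smooth on $[-2,2]$, and $0\le m\le2M$. For fixed $M$ and $K$, this form is preserved by convex combinations.

Since $\cosh^2 1>2$, the second variation along a curve $x$ is bounded below by each of
$$\int\big(\dot h^2+(M-m)h^2\big)\qquad\text{and}\qquad\int\dot h^2-M\int_{\{|x|<1\}}h^2.\tag{7}$$

**Lemma 5.** I. *Finitely many Lagrangians (6) with the same $M,K$ form a Tonelli family. The family has (M) if the second variation is positive definite along every extremal of every convex combination.*

II. *Fix $M$ and an interval $B\subset\Omega$. Let $\mathcal K\subset C(\overline B)$ be a compact set of functions, each with finitely many zeros. As $K\to\infty$, the measure of $\{t\in B:|x(t)|<1\}$ tends to $0$, uniformly over $c$, $m$, $e\in\mathcal K$ and all extremals $x$ of (6).*

*Proof.* I. The potential is bounded below. Along an extremal, the derivative of $\frac12\dot x^2+\frac M2x^2+cx^4$ is $O(|\dot x|)$, so extremals extend to $\Omega$.

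If the second variation is positive definite, there are no conjugate points. The final position is then strictly monotone in the initial velocity, so there is at most one extremal with given end values. A minimizer exists by the direct method and is an extremal. This gives (M).

II. Up to a set of arbitrarily small measure, $B$ is a finite union of intervals on which $|e|$ has a positive lower bound. The same intervals serve for all nearby $e$. By compactness and symmetry it suffices to treat one interval on which $e\ge\delta>0$.

On this interval the Euler equation gives $\ddot x\ge K':=K\delta-3M-4$ wherever $x\ge-1$. For $K'>0$, convexity forces every component of $\{x>-1\}$ to reach an end of the interval. So there are at most two components. In each, $\{x<1\}$ is an interval of length at most $4/\sqrt{K'}$. □

**Theorem 3 (Four Functionals).** *There are a real analytic Tonelli family of four Lagrangians with (M), and an interval $I$, such that no local kernel makes all four functionals pseudo-invex at $u=0$.*

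*Proof.* On $H_0^1(\Omega)$ consider
$$Q_{s,s'}(h)=\int\dot h^2+s\Big(h(-1)^2-\tfrac13h(0)^2\Big)+s'\Big(h(1)^2-\tfrac13h(0)^2\Big)-\tfrac34h(0)^2 .$$
For $|s|,|s'|\le1$ this form is positive definite on $\{h(0)=0\}$. On $\{h(0)=1\}$, minimizing separately on the two halves of $\Omega$ gives the minimum $\mu(s)+\mu(s')-\frac34$, where
$$\mu(s)=1-\frac1{2+s}-\frac s3,\qquad\mu(0)=\tfrac12,\qquad\mu(\pm1)=\tfrac13 .$$

At $(\pm1,0)$ and $(0,\pm1)$ the minimum is $\frac1{12}$. These four forms are positive definite compact perturbations of $\int\dot h^2$, so they are coercive. By convexity and continuity there is $\delta\in(0,1)$ such that
$$Q_{s,s'}\text{ is uniformly coercive for }|s|+|s'|\le1+\delta.\tag{8}$$

For signs $\sigma,\sigma'=\pm1$ the minimum is $-\frac1{12}$. Smoothing the minimizers on each half gives curves $h_{\sigma\sigma'}\in C_c^\infty(\Omega)$, equal to $1$ near $0$, with
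$$Q_{\sigma,\sigma'}(h_{\sigma\sigma'})<0.\tag{9}$$
The left half of $h_{\sigma\sigma'}$ depends only on $\sigma$, and the right half only on $\sigma'$.

Replace the three point values of $h^2$ by its averages against narrow Gaussians. This changes the forms arbitrarily little in norm, so (8) and (9) persist. Now $Q_{s,s'}(h)=\int(\dot h^2+V_{s,s'}h^2)$, where $V_{s,s'}$ is analytic in $t$ and affine in $(s,s')$.

Choose $M\ge\max|V_{\sigma,\sigma'}|$ and a nonzero polynomial $e_0$ orthogonal to the four curves $h_{\sigma\sigma'}$. Define $L_{\sigma\sigma'}$ by (6) with
$$m=M-V_{\sigma,\sigma'},\qquad c=\tfrac12(1+\sigma'),\qquad e=\sigma\sigma'e_0 .$$

We verify (M). For $\tau\in\Delta$ let $s,s',r$ be the $\tau$-means of $\sigma,\sigma',\sigma\sigma'$. Taking the means of $(1\pm\sigma)(1\pm\sigma')\ge0$ gives $|s|+|s'|\le1+|r|$. If $|r|\le\delta$, the first form in (7) is $Q_{s,s'}$, which is positive definite by (8). If $|r|\ge\delta$, then $e=re_0$, and Lemma 5 makes the second form in (7) positive definite along all extremals once $K$ is large. Fix such a $K$.

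Let $I$ contain the supports of the $h_{\sigma\sigma'}$. For small $\varepsilon>0$,
$$F_{\sigma\sigma'}(\varepsilon h_{\sigma\sigma'})-F_{\sigma\sigma'}(0)=\tfrac12\varepsilon^2Q_{\sigma,\sigma'}(h_{\sigma\sigma'})+O(\varepsilon^4)<0 .$$
Pseudo-invexity at $0$ would give the four inequalities
$$\sigma\sigma'\int_a^be_0\,\eta[\varepsilon h_{\sigma\sigma'},0]\,dt<0 .$$
For a local kernel, $\eta[\varepsilon h_{\sigma\sigma'},0](t)$ is independent of $\sigma'$ when $t<0$, and independent of $\sigma$ when $t>0$. Hence the four left sides add up to zero, a contradiction. □

Repeating a Lagrangian gives the same conclusion for every $q\ge4$.

**Theorem 4 (Nonanalytic Data).** *There are a $C^\infty$ Tonelli pair with (M), and an interval $I$, such that no local kernel makes both functionals invex at $u=0$.*

*Proof.* Let $B_+=(\frac12,\frac32)$ and $B_-=-B_+$. The first Dirichlet eigenvalue of $\Omega$ is $\pi^2/16$, and its eigenfunction has no zero in $\Omega$. So we can fix $M$ slightly above $\pi^2/16$ such that both forms $\int\dot h^2-M\int_{\Omega\setminus B_\pm}h^2$ are coercive.

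Take $m=2M$ and $c=0$, and let $F^0$ be the functional of (6) with $e=0$. Its second variation at $0$ is $\int(\dot h^2-Mh^2)$. Hence some $h\in C_c^\infty(\Omega)$ has $F^0(h)<0=F^0(0)$. Let $\tilde h$ be smooth, equal to $h$ for $t\le-\frac14$ and to $0$ for $t\ge\frac14$. Choose $\varepsilon>0$ with
$$(2+\varepsilon)F^0(h)+\varepsilon F^0(\tilde h)<0.\tag{10}$$

Let $\beta_\pm\ge0$ be smooth and positive exactly on $B_\pm$. Define the pair by
$$e_1=\beta_-+\beta_+,\qquad e_2=-\beta_--(1+\varepsilon)\beta_+ .$$
In every convex combination of $e_1$ and $e_2$, at least one of the coefficients of $\beta_\pm$ has modulus above a fixed positive number. By Lemma 5 on the corresponding interval $B_\pm$ and the second bound in (7), the pair has (M) for large $K$.

Let $I$ contain $B_\pm$ and the supports of $h$ and $\tilde h$. For a local kernel put $\Psi_\pm=K\int\beta_\pm(\eta[h,0]-h)\,dt$. Locality gives $\eta[\tilde h,0]=\eta[h,0]$ on $B_-$ and $\eta[\tilde h,0]=0$ on $B_+$. Invexity at $0$ would therefore imply
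$$F^0(h)\ge\Psi_-+\Psi_+,\qquad F^0(h)\ge-\Psi_--(1+\varepsilon)\Psi_+,\qquad F^0(\tilde h)\ge-\Psi_- .$$
Adding these with weights $1+\varepsilon$, $1$ and $\varepsilon$ contradicts (10). □

**Theorem 5 (Order of the Kernel).** *For every $q\ge2$ there is a real analytic Tonelli family of $q$ Lagrangians with the following properties on $I=[-1,1]$.*

I. *The functionals are strictly invex with respect to a common smooth local kernel.*

II. *They are not all invex at $0$ for any kernel such that $\eta[x,0]$ is a $C^\infty$ function of $(t,x,\dot x,\dots,x^{(q-2)})$.*

*Proof.* For $k=0,\dots,q-1$ put
$$e_k=(-1)^k\exp(kt),\qquad w_k=\binom{q-1}k\exp(-kt),\qquad w=\sum_kw_k .$$
The finite difference identity gives
$$\sum_kw_kD^je_k=0\qquad(0\le j\le q-2).\tag{11}$$
Fix a nonzero $\psi\in C_c^\infty(-1,1)$ and put $h_k=\sqrt{w_k}\,\psi$. Choose $M$ with
$$M\int w\psi^2>\sum_k\int\frac w{w_k}\dot h_k^2.\tag{12}$$
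Define $L_k$ by (6) with $m=2M$, $c=0$ and $e=e_k$.

The $e_k$ are analytic and linearly independent. By Lemma 5 and (7), the family has (M) for large $K$. A curve is an extremal for at most one $\tau\in\Delta$, so the cones $T(\gamma)$ are rays. Theorem 2 gives I.

Suppose that a kernel as in II makes all the functionals invex at $0$. Let $h\in C_c^\infty(-1,1)$. Add the invexity inequalities for $x=\pm\varepsilon h$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$\int(\dot h^2-Mh^2)\ge\int e_k\sum_{i,j\le q-2}c_{ij}(t)h^{(i)}h^{(j)},$$
with smooth $c_{ij}$ independent of $k$ and $h$.

Integration by parts reduces the term with indices $i,j$ to squares, with at most $|i-j|$ derivatives falling on its coefficient. So the right side equals $\sum_l\int B_{kl}\,(h^{(l)})^2$. Each $B_{kl}$ is a combination of $e_k,\dots,D^{q-2}e_k$ with coefficients independent of $k$. By (11),
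$$\sum_kw_kB_{kl}=0\quad\text{for every }l.\tag{13}$$

Suppose that the largest $l$ with some $B_{kl}\not\equiv0$ is at least $2$. Testing with $h=\psi_0\sin\lambda t$, for arbitrary $\psi_0\in C_c^\infty(-1,1)$ and $\lambda\to\infty$, gives $B_{kl}\le0$ for all $k$. By (13) they all vanish, a contradiction. Hence
$$\int(1-B_{k1})\dot h^2\ge\int(M+B_{k0})h^2 .$$
The same test gives $1-B_{k1}\ge0$. Then (13) gives $1-B_{k1}\le w/w_k$. Take $h=h_k$ and sum over $k$. The terms with $B_{k0}$ cancel by (13), and we contradict (12). □

In particular, smooth kernels $\eta(t,x,u)$ do not suffice in Theorem 2 for two functionals. Smooth kernels $\eta(t,x,\dot x,u,\dot u)$ do not suffice for three.

Finally, let $V=\prod_{i=1}^p[v_i^-,v_i^+]$ be a box of dimension $d$, where $0\le d\le p$.

**Theorem 6 (Fractional Problems).** *Let $f,g$ be real analytic, and let the $p+d$ Lagrangians $f^i-v_i^\pm g^i$ form a Tonelli family. Consider the following statements, in which $v$ ranges over $V$ and $\tau$ over $R^p_+\setminus\{0\}$.*

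I. *On every $I$, each solution of the Euler equation in (FVD) minimizes $\int_a^b\tau^T(f-vg)\,dt$ for its end values.*

II. *On every $I$, all these functionals are pseudo-invex for one local kernel.*

III. *On every $I$, all these functionals are strictly invex for one smooth local kernel.*

*If $p+d\le3$, the three statements are equivalent. For each pair $(p,d)$ with $p+d\ge4$, there is such a problem for which I holds and II fails.*

*Proof.* Up to positive factors, the integrands are exactly the convex combinations of the $p+d$ Lagrangians. Theorem 2 gives the first assertion.

For the second, take the family of Theorem 3 and $V=[0,1]^d\times\{0\}^{p-d}$. For large $C$ put
$$f^\sigma=L_{\sigma,+1}+C\ge0,\qquad g^\sigma=L_{\sigma,+1}-L_{\sigma,-1}+C=x^4+O(|x|)+C>0 .$$
At $v=0$ and $v=1$, the integrand $f^\sigma-vg^\sigma$ gives two members of the family, up to constants. A ratio with numerator $L_{\sigma\sigma'}+C$ and denominator $1$ gives one member. If $p+d\ge4$, we can choose $p$ ratios of these two kinds so that all four members occur. Theorem 3 then applies. □

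**Remark 3.** Statement I is what weak duality uses. For $x$ feasible in (FVP) and $(u,\tau,v)$ feasible in (FVD) with $v\in V$, it gives $\int_a^b\tau^T(f-vg)(t,x,\dot x)\,dt\ge0$. So the ratio vector of $x$ cannot dominate $v$. If the kernel may depend on $(\tau,v)$, Theorem 1 shows that I is equivalent to invexity with a first order kernel for every $p$. The threshold $p+d\le3$ arises from requiring one kernel for all values of the dual parameters.

## References

1. *Duality for multiobjective fractional variational problems with generalized invexity* (the source paper).
2. M. Arana-Jiménez, R. Osuna-Gómez, G. Ruiz-Garzón and M. Rojas-Medar, *On variational problems: characterization of solutions and duality*, J. Math. Anal. Appl. 311 (2005), 1–12.
3. M. Arana-Jiménez, G. Ruiz-Garzón, A. Rufián-Lizana and R. Osuna-Gómez, *A necessary and sufficient condition for duality in multiobjective variational problems*, European J. Oper. Res. 201 (2010), 672–681.
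4. A. Ben-Israel and B. Mond, *What is invexity?*, J. Austral. Math. Soc. Ser. B 28 (1986), 1–9.
5. B. D. Craven and B. M. Glover, *Invex functions and duality*, J. Austral. Math. Soc. Ser. A 39 (1985), 1–20.
6. A. Fathi and A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation*, Invent. Math. 155 (2004), 363–388.
7. I. M. Gelfand and S. V. Fomin, *Calculus of Variations*, Prentice-Hall, 1963.
8. M. Gromov, *Partial Differential Relations*, Springer, 1986.
9. M. A. Hanson, *On sufficiency of the Kuhn–Tucker conditions*, J. Math. Anal. Appl. 80 (1981), 545–550.
10. J. E. Martínez-Legaz, *What is invexity with respect to the same η?*, Taiwanese J. Math. 13 (2009), 753–755.
11. B. Mond, S. Chandra and I. Husain, *Duality for variational problems with invexity*, J. Math. Anal. Appl. 134 (1988), 322–328.
12. A. Nishioka, *Revisiting invex functions: explicit kernel constructions and characterizations*, arXiv:2510.05523.
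13. F. Takens, *A global version of the inverse problem of the calculus of variations*, J. Differential Geom. 14 (1979), 543–562.
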